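# Logarithmic and Order-Optimal Bounds on the Excess MSE of VAE-Parameterized Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational autoencoder (VAE) with a conditionally Gaussian decoder estimates a signal by inferring a latent vector and applying the associated linear estimator. Baur, Fesl, and Utschick bounded the mean distance between this estimator and the conditional mean. Their bound is linear in the latent error and in the decoder's Lipschitz constants, and it grows with the square root of the signal dimension $N$. We bound the excess mean squared error by an expression that is logarithmic in all of these quantities, plus a likelihood deficit of the encoder that cannot be omitted. The data need not follow the learned prior. If they do, the exact maximum a posteriori encoder has excess error $O(\varsigma^2 d\log(e+\Lambda^2))$, however wide the latent posterior is. Here, $\varsigma^2$ is the noise variance, $d$ the latent dimension, and $\Lambda$ a normalized Lipschitz constant. We also prove that the worst-case excess error under the best encoder is of order $\varsigma^2\min\{N,\,d\log(1+\Lambda^2)\}$. Further bounds involve the training loss or dispense with Lipschitz continuity. Channel estimation serves as an example.

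## I. Introduction

Generative models supply priors for estimation problems whose signal distribution is known only through samples. They are used in compressed sensing [2] and in wireless channel estimation [3], among other fields. Under the mean squared error (MSE), the benchmark for such methods is the conditional mean estimator (CME). Convergence to the CME has been studied for Gaussian mixture models (GMMs) with a growing number of components [3] and for diffusion models with a growing number of steps [4].

The VAE [5] offers an inexpensive approximation of the CME. In the maximum a posteriori (MAP)-VAE estimator of Baur, Fesl, and Utschick [1], the encoder mean selects a single Gaussian distribution, and the corresponding linear minimum MSE (LMMSE) estimator is applied. Theorem 1 of [1] bounds the mean distance to the CME. To our knowledge, it is the best available guarantee for this estimator.

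That theorem leaves several questions open. It does not control the squared distance, which is the excess MSE, and it assumes that the learned prior is exact. Its covariance coefficient $\sqrt{N/\varsigma^2}$ grows with the dimension and with the signal-to-noise ratio (SNR), so the bound is informative only for very concentrated latent posteriors.

This work makes the following *contributions*:

- We bound the excess MSE with a logarithmic dependence on the latent error, the Lipschitz constants, and $N$. The encoder's likelihood deficit and the prior mismatch enter additively (Theorem 1).
- We eliminate the latent error from the bound, both for the exact MAP encoder and, through the training loss, for a learned encoder (Corollary 1).
- We give a dimension-free bound for arbitrary decoders, including GMMs (Theorem 2).
- We determine the worst-case excess MSE up to universal constants, for all Lipschitz constants and all SNRs (Theorem 3).

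Several ingredients come from earlier work. For a constant decoder covariance, rates of the form $d\log\Lambda$ follow from the entropy theory of least squares [6]. They are familiar from compressed sensing with Lipschitz generators [2], where lower bounds are also known [7], [8]. Combining the Hellinger affinity with a likelihood penalty goes back to Barron and Cover [9], and we use the change-of-measure form of this idea, as in Zhang [10]. The chaining and peeling steps are standard [6], [11], and the lower bound uses Assouad's method [12].

The main new ingredient is Lemma 1. It compares the LMMSE estimators of any two Gaussian priors through their likelihoods, with no restriction on the dimension, the condition numbers, or the eigenvectors. Related empirical Bayes results address different questions, namely the regret of the full Bayes rule under a wrong prior [13], [14] and posterior contraction after marginal likelihood maximization [15].

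Section II fixes the model and recalls the bound of [1]. Section III states and interprets the results, Section IV applies them to channel estimation, and Section V concludes. The proofs are in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\succeq$ is the semidefinite order, and $x_+=\max\{x,0\}$. Logarithms are natural, $\mathrm{KL}$ is the Kullback–Leibler divergence, and $H$ is differential entropy. The symbols $c,c_1,c_2$ denote positive universal constants.

## II. Preliminaries

### A. Signal Model and Problem Formulation

As in [1, Theorem 1], we observe
$$
y=h+n\in\mathbb C^N,\qquad n\sim\mathcal N_{\mathbb C}(0,\varsigma^2\mathbf I),\tag{1}
$$
with $n$ independent of $h$. The true prior $p(h)$ is arbitrary with a finite second moment. General observation matrices are discussed in Section IV.

The decoder defines a learned prior $p_\theta(h)$ through
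$$
z\sim\mathcal N(0,\mathbf I_d),\qquad h\mid z\sim\mathcal N_{\mathbb C}(\mu_\theta(z),C_\theta(z)),\qquad 1\le d\le N.\tag{2}
$$
Under this model, the mean of $h$ given $(z,y)$ is
$$
t_\theta(z,y)=y-\varsigma^2\big(C_\theta(z)+\varsigma^2\mathbf I\big)^{-1}\big(y-\mu_\theta(z)\big).\tag{3}
$$
A *latent rule* $\hat z$ is a measurable, possibly randomized, function of $y$. We study
$$
\mathcal E(\hat z)=\mathrm E\big\|\mathrm E[h\mid y]-t_\theta(\hat z,y)\big\|^2,\tag{4}
$$
where the expectations refer to the true prior. By orthogonality, (4) is the MSE of $t_\theta(\hat z,y)$ minus the minimum MSE.

### B. VAE Fundamentals

The encoder is a conditional distribution $q_\phi(z\mid y)$ with mean $\mu_\phi(y)$. The MAP-VAE estimator uses $\hat z=\mu_\phi(y)$. The sampling estimator of [1] averages $t_\theta(\tilde z,y)$ over draws $\tilde z\sim q_\phi(z\mid y)$.

Training on noisy data, called VAE-real in [1], has the population loss
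$$
\mathcal L=\mathrm E[-\log p_\theta(y\mid\tilde z)]+R,\qquad R=\mathrm E\,\mathrm{KL}\big(q_\phi(z\mid y)\,\|\,p(z)\big).
$$
This loss exceeds the entropy of the observation by
$$
G=\mathcal L-H(y)=\mathrm{KL}\big(p(y)\,\|\,p_\theta(y)\big)+\mathrm E\,\mathrm{KL}\big(q_\phi(z\mid y)\,\|\,p_\theta(z\mid y)\big).\tag{5}
$$

### C. The Existing Bound

Suppose that, for all $w,w'\in\mathbb R^d$,
$$
\|\mu_\theta(w)-\mu_\theta(w')\|\le L_1\|w-w'\|,\qquad \|C_\theta(w)-C_\theta(w')\|\le L_2\|w-w'\|.\tag{6}
$$
For $p=p_\theta$, [1, Theorem 1] states that
$$
\mathrm E\big\|\mathrm E[h\mid y]-t_\theta(\mu_\phi(y),y)\big\|\le (C_1L_1+C_2L_2)(\delta_1+\delta_2).\tag{7}
$$
The latent errors are given by $\delta_1^2=\mathrm E\operatorname{tr}\operatorname{Cov}(z\mid y)$ and $\delta_2^2=\mathrm E\|\mathrm E[z\mid y]-\mu_\phi(y)\|^2$. The coefficients satisfy $C_1^2=\mathrm E[\varsigma^4/(\xi_{\min}(y)+\varsigma^2)^2]$ and $C_2^2=N/\varsigma^2$, where $\xi_{\min}(y)$ is the least eigenvalue of $C_\theta(\mu_\phi(y))$.

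## III. Excess MSE of the VAE-Parameterized Estimator

### A. A Logarithmic Bound

Fix $\xi\ge0$ such that $C_\theta(w)\succeq\xi\mathbf I$ for all $w$. The choice $\xi=0$ is always allowed. Define
$$
s^2=\xi+\varsigma^2,\qquad \nu=\frac{\varsigma^4}{s^2}\le\varsigma^2,\qquad \Lambda=\frac{L_1}{s}+\frac{\sqrt N L_2}{s^2}.\tag{8}
$$
We attach a latent vector to the true signal by drawing $z\sim p_\theta(z\mid h)$, so that $z - h - y-\hat z$ is a Markov chain. For $p=p_\theta$, this reproduces (2). The prior mismatch, the latent error, and the *likelihood deficit* are given by
$$
\kappa=\mathrm{KL}\big(p(h)\,\|\,p_\theta(h)\big),\qquad \delta^2=\mathrm E\|z-\hat z\|^2,\qquad D=\mathrm E\log\frac{p_\theta(y\mid z)}{p_\theta(y\mid\hat z)}.\tag{9}
$$
We assume $\kappa<\infty$ throughout. The deficit is nonpositive whenever $\hat z$ explains the observation, on average, at least as well as $z$ does.

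**Theorem 1.** *Let (6) hold. For every latent rule with $\delta<\infty$, the deficit $D$ exists in $(-\infty,\infty]$, and*
$$
\mathcal E(\hat z)\le 33\,\nu\left[d\log\Big(1+\frac{\Lambda^2\delta^2}{d}\Big)+10d+\frac34D\right]+33\,\varsigma^2\kappa.\tag{10}
$$
*If $p=p_\theta$, then also*
$$
\sqrt{\mathcal E(\hat z)}\le\sqrt\nu\,\big(\Lambda\delta+\tfrac12\big).\tag{11}
$$

The proof is given in Appendix C.

*1) Comparison with the Existing Bound:* In the setting of (7), we have $\kappa=0$ and $\delta^2=\delta_1^2+\delta_2^2$. With $\rho=\varsigma^2/s^2\le1$,
$$
B:=\sqrt\nu\,\Lambda\delta=\big(\rho L_1+\rho^{3/2}C_2L_2\big)\delta .
$$
The factor $\rho$ equals $C_1$ if $\xi_{\min}(y)=\xi$, and otherwise $C_1$ can be smaller. Apart from this distinction and the additive term $\sqrt\nu/2$, (11) extends (7) to the root mean square distance.

The main improvement is (10), which replaces $B^2$ by a constant multiple of
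$$
\nu d\log\Big(e+\frac{B^2}{\nu d}\Big)+\nu D_+ .
$$
Section IV gives an example in which this reduces order $N$ to order $\log N$. The same example shows that $D$ cannot be omitted.

*2) Behavior over the SNR:* In (7), the coefficient of $L_2$ diverges as $\varsigma\to0$. If $\xi>0$, both coefficients in $B$ are $O(\varsigma^2)$. The divergence is then a property of the bound (7) and not of the estimator.

### B. MSE-Optimality and the Training Objective

The Gaussian latent prior penalizes large latent vectors quadratically, whereas (10) grows only logarithmically in $\delta$. This allows us to remove $\delta$. For a learned encoder, let
$$
J=\mathrm E\big[\log p_\theta(y\mid\tilde z)-\log p_\theta(y\mid\mu_\phi(y))\big]
$$
be the change in reconstruction loss when the encoder sample is replaced by its mean.

**Corollary 1.** *Let (6) hold.*

*(a) If $\hat z$ maximizes $p_\theta(y\mid w)p(w)$ over $w$, then*
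$$
\mathcal E(\hat z)\le c\,\big[\nu d\log(e+\Lambda^2)+\varsigma^2\kappa\big].\tag{12}
$$
*(b) For every encoder with $G<\infty$, the MAP-VAE estimator satisfies*
$$
\mathcal E(\mu_\phi)\le c\,\big[\nu\big(d\log(e+\Lambda^2)+G+J_+\big)+\varsigma^2\kappa\big].\tag{13}
$$
*The sampling estimator, with any number of draws, satisfies (13) without the term $J_+$.*

The proof is given in Appendix D.

Thus a small posterior variance is not needed for good estimation. Latent vectors that explain $y$ equally well produce similar LMMSE estimates, even if they are far apart.

The term $J$ can be estimated from noisy validation data, and it is nonpositive if $\log p_\theta(y\mid\cdot)$ is concave. It cannot be dropped in general. To see this, take $d=3$, $\varsigma=1$, $C_\theta=0$, $p=p_\theta$, and
$$
\mu_\theta(z)=(\sqrt L-L\|z\|)_+\,e_1,\qquad q_\phi(z\mid y)=\mathcal N(0,\mathbf I),
$$
where $e_1$ is a unit vector. Then $\Lambda=L$ and $\mathrm E\|h\|^2=O(L^{-1/2})$. Moreover,
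$$
G\le\mathcal L-H(y\mid z)=\mathrm E\|\mu_\theta(z)-\mu_\theta(\tilde z)\|^2=O(L^{-1/2}).
$$
The MAP-VAE estimator nevertheless outputs $\sqrt L\,e_1$, so its excess MSE is $(1+o(1))L$ as $L\to\infty$.

### C. Decoders Without Lipschitz Continuity

A decoder with an exponential output layer need not satisfy (6), and a GMM has no continuous latent space. The next result covers both cases.

**Theorem 2.** *Consider any measurable conditionally Gaussian decoder with any latent prior. Let $\Pi$ be a probability measure on the latent space, and suppose that $R_\Pi=\mathrm E\,\mathrm{KL}(P_{\hat z\mid y}\,\|\,\Pi)$ is finite. Then*
$$
\mathcal E(\hat z)\le 9\nu\big(\tfrac12D+R_\Pi\big)+9\varsigma^2\kappa.\tag{14}
$$

The proof is given in Appendix E.

For a GMM with $K$ components, select the component of largest likelihood and let $\Pi$ be uniform. Then $D\le0$, and
$$
\mathcal E\le9\varsigma^2(\log K+\kappa)
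$$
for all means, covariances, weights, and dimensions.

For a VAE with $p=p_\theta$, take $\Pi=p(z)$ and $\hat z=\tilde z$. By (5), $D=I(z;y)+G-R$, where $I$ denotes mutual information. The excess MSE of the sampling estimator is therefore at most $\frac92\nu\,(I(z;y)+G+R)$.

### D. Order-Optimality

Let $\mathcal D$ be the class of decoders that satisfy (6) and $C_\theta\succeq\xi\mathbf I$. For each of them, let the data follow $p=p_\theta$.

**Theorem 3.** *For all $N\ge36$, $1\le d\le N$, $L_1,L_2,\xi\ge0$, and $\varsigma>0$,*
$$
c_1\,\nu\min\{N,\,d\log(1+\Lambda^2)\}\;\le\;\sup_{\mathcal D}\,\inf_{\hat z}\,\mathcal E(\hat z)\;\le\;c_2\,\nu\min\{N,\,d\log(1+\Lambda^2)\}.\tag{15}
$$

The proof is given in Appendix F.

The lower bound applies to every latent rule, so it measures the unavoidable cost of using a single conditional LMMSE estimator. By (12), the exact MAP rule attains this order whenever $\Lambda\ge1$ and $d\log(1+\Lambda^2)\le N$. Since (15) includes the case $L_1=0$, the dependence on $N$ inside the logarithm is also necessary.

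## IV. Example Application: Channel Estimation

Pilot-based channel estimation leads to $y=Ah+n$ with $A\in\mathbb C^{M\times N}$ and noise covariance $\Sigma\succ0$. For unitary pilots and white noise, multiplication by $A^{\mathrm H}$ gives (1). Fix the SNR, and let $L_1$ and $L_2$ grow at most polynomially in $N$. By (13), the normalized excess MSE of the MAP-VAE estimator satisfies
$$
\frac{\mathcal E(\mu_\phi)}{N}=O\!\left(\frac{d\log N+G+J_++\kappa}{N}\right).
$$
It vanishes for large arrays as soon as the numerator is $o(N)$.

For a concrete case, consider uncorrelated Rayleigh fading with a random power:
$$
d=1,\qquad \mu_\theta=0,\qquad C_\theta(z)=|z|\,\mathbf I,\qquad \varsigma^2=\tfrac12,\qquad p=p_\theta .
$$
The latent posterior is symmetric, so $\mathrm E[z\mid y]=0$ and $\delta_1=1$. The square of the right side of (7) is therefore at least $2N$ for every encoder. In contrast, (12) gives $\mathcal E=O(\log N)$ for the posterior mode.

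The posterior mean $\hat z=0$ minimizes the right side of (7), but it outputs $t_\theta(0,y)=0$. Since the minimum MSE is at most $N\varsigma^2$, this rule has
$$
\mathcal E(0)\ge \mathrm E\|h\|^2-N\varsigma^2=N\big(\sqrt{2/\pi}-\tfrac12\big)>N/4,
$$
although $\delta=1$. Hence (10) would be false without $D$.

For general $A$ and $\Sigma$ with $M\ge d$, the vector $\Sigma^{-1/2}Ah$ is again conditionally Gaussian under the model and is observed in white noise. The upper bounds apply to this vector with $N$ replaced by $M$, with $\varsigma=1$ and $\xi=0$, and with $L_i$ replaced by $\|\Sigma^{-1/2}A\|^iL_i$. They then control the error in the seminorm $\|\Sigma^{-1/2}A\,\cdot\|$. They make no claim about the null space of $A$.

## V. Conclusion

For an exact prior and an encoder that fits the likelihood, the excess MSE of a VAE-parameterized estimator is governed by the latent dimension. The signal dimension and the decoder's Lipschitz constants enter only through a logarithm, and the resulting order is optimal. The numerical constants in Theorem 1 have not been optimized and are too large for quantitative predictions at moderate $N/d$. Sharp constants remain open, as do optimal rates for circulant covariances and for the unobserved part of underdetermined problems.

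## Appendix

### A. Normalization and Reduction

We repeatedly use the Donsker–Varadhan inequality [11, Ch. 4]. If $\mathrm{KL}(P\|Q)$ and $\mathrm E_Qe^f$ are finite, then $f_+$ is $P$-integrable and
$$
\mathrm E_Pf\le \mathrm{KL}(P\|Q)+\log \mathrm E_Qe^f.\tag{16}
$$

Let $P$ be the law of $(z,h,y)$ from Section III-A, and let $P_\theta$ be its law under the model. The two share the conditional law of $(z,y)$ given $h$, so $\mathrm{KL}(P\|P_\theta)=\kappa$. The chain rule gives $\kappa=\kappa_1+\kappa_2$ with
$$
\kappa_1=\mathrm{KL}\big(P(z,y)\,\|\,P_\theta(z,y)\big),\qquad \kappa_2=\mathrm E\,\mathrm{KL}\big(P(h\mid z,y)\,\|\,P_\theta(h\mid z,y)\big).
$$

The law $P_\theta(h\mid z,y)$ is Gaussian with mean $t_\theta(z,y)$ and covariance at most $\varsigma^2\mathbf I$. Put $v=\mathrm E[h\mid z,y]-t_\theta(z,y)$, and apply (16) conditionally to $f=2\varsigma^{-2}\operatorname{Re}v^{\mathrm H}(h-t_\theta(z,y))$. The left side is $2\|v\|^2/\varsigma^2$, and the logarithmic term is at most $\|v\|^2/\varsigma^2$. Hence
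$$
\mathrm E\|\mathrm E[h\mid z,y]-t_\theta(z,y)\|^2\le\varsigma^2\kappa_2.\tag{17}
$$

From now on, $y$ denotes the observation divided by $s$. This leaves likelihood ratios and divergences unchanged. Set
$$
m_w=\frac{\mu_\theta(w)}{s},\qquad S_w=\frac{C_\theta(w)+\varsigma^2\mathbf I}{s^2}\succeq\mathbf I,\qquad u_w=S_w^{-1}(y-m_w),
$$
and let $p_w$ be the density of $\mathcal N_{\mathbb C}(m_w,S_w)$. The maps $m_w$ and $S_w$ have Lipschitz constants $\ell_1=L_1/s$ and $\ell_2=L_2/s^2$, so $\Lambda=\ell_1+\sqrt N\ell_2$.

By (3), the estimates for two latent vectors $w,w'$ differ by $\sqrt\nu\,(u_{w'}-u_w)$. Jensen's inequality, conditional on $(y,\hat z)$, shows that (4) can only increase if $\mathrm E[h\mid y]$ is replaced by $\mathrm E[h\mid z,y]$. With (17) and the triangle inequality in $L^2$, we obtain
$$
\sqrt{\mathcal E(\hat z)}\le\sqrt{\varsigma^2\kappa_2}+\sqrt{\nu U},\qquad U=\mathrm E\|u_z-u_{\hat z}\|^2.\tag{18}
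$$

### B. Three Exponential Inequalities

The first lemma does not use Lipschitz continuity.

**Lemma 1.** *For $i=1,2$, let $p_i$ be the density of $\mathcal N_{\mathbb C}(m_i,S_i)$ with $S_i\succeq\mathbf I$, and let $u_i=S_i^{-1}(y-m_i)$. Then*
$$
\int\sqrt{p_1p_2}\;\exp\big(\tfrac18\|u_1-u_2\|^2\big)\,\mathrm dy\le1 .
$$

*Proof.* Put $\Omega_i=S_i^{-1}$ and $\Omega=(\Omega_1+\Omega_2)/2\preceq\mathbf I$. After a translation of $y$, we may assume that $\Omega_1m_1=-\Omega_2m_2=:b$. Write
$$
\Omega_{1}=\Omega^{1/2}(\mathbf I+\Theta)\Omega^{1/2},\qquad \Omega_{2}=\Omega^{1/2}(\mathbf I-\Theta)\Omega^{1/2},\qquad \beta=\Omega^{-1/2}b,\qquad g=\Omega^{1/2}y .
$$
The Hermitian matrix $\Theta$ has eigenvalues $\vartheta_j\in(-1,1)$, and we express $g$ and $\beta$ in its eigenbasis. In the variable $g$, the measure $\sqrt{p_1p_2}\,\mathrm dy$ equals $\mathcal N_{\mathbb C}(0,\mathbf I)$ multiplied by
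$$
\prod_j\sqrt{1-\vartheta_j^2}\,\exp\Big(-\frac{|\beta_j|^2}{1-\vartheta_j^2}\Big).
$$
Also, $u_1-u_2=2\Omega^{1/2}(\Theta g-\beta)$, so $\frac18\|u_1-u_2\|^2\le\frac12\sum_j|\vartheta_jg_j-\beta_j|^2$. Evaluating the scalar Gaussian integrals bounds the integral in the lemma by
$$
\prod_j\frac{\sqrt{1-\vartheta_j^2}}{1-\vartheta_j^2/2}\,\exp\Big(\frac{|\beta_j|^2}{2-\vartheta_j^2}-\frac{|\beta_j|^2}{1-\vartheta_j^2}\Big).
$$
Every factor is at most one. ∎

**Lemma 2.** *Let (6) hold with $\Lambda>0$, and let $\mathcal B$ be the closed ball of radius $r=\sqrt d/(16\Lambda)$ around $w_0$. Define*
$$
X=\sup_{w\in\mathcal B}\log\frac{p_w(y)}{p_{w_0}(y)},\qquad Y=\sup_{w\in\mathcal B}\|u_w-u_{w_0}\|^2 .
$$
*If $y\sim p_{w_0}$, then $\mathrm Ee^{3X}\le e^{3d}$ and $\mathrm Ee^{Y}\le e^d$.*

*Proof.* Write $y=m_{w_0}+S_{w_0}^{1/2}g$ with $g\sim\mathcal N_{\mathbb C}(0,\mathbf I)$, and set
$$
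\Omega_w=S_{w_0}^{1/2}S_w^{-1}S_{w_0}^{1/2},\qquad b_w=\Omega_wS_{w_0}^{-1/2}(m_w-m_{w_0}).
$$
Since $d\le N$, we have $\ell_2r\le1/16$. Thus $\|\Omega_w^{-1}-\mathbf I\|\le1/16$ and $\|\Omega_w\|\le16/15$ on $\mathcal B$. By the resolvent identity, $\Omega_w$ has Lipschitz constant at most $(16/15)^2\ell_2\le\frac43\ell_2$ there. That of $b_w$ is at most $\frac{16}{15}\ell_1+(16/15)^2\ell_2r\ell_1\le\frac43\ell_1$.

We have $u_w-u_{w_0}=S_{w_0}^{-1/2}[(\Omega_w-\mathbf I)g-b_w]$. Therefore
$$
Y\le\tfrac{32}{9}r^2\big(\ell_2^2\|g\|^2+\ell_1^2\big)\le\frac d{72}\Big(\frac{\|g\|^2}{N}+1\Big),
$$
and $\mathrm Ee^Y\le e^{d/72}(1-\frac{d}{72N})^{-N}\le e^d$.

To bound $X$, consider the centered log-likelihood ratio
$$
X_w=-g^{\mathrm H}(\Omega_w-\mathbf I)g+\operatorname{tr}(\Omega_w-\mathbf I)+2\operatorname{Re}b_w^{\mathrm H}g .
$$
It satisfies $X_{w_0}=0$ and $\log(p_w/p_{w_0})=X_w-\mathrm{KL}(p_{w_0}\|p_w)\le X_w$.

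Let $\mathcal T_0=\{w_0\}$. For $k\ge1$, let $\mathcal T_k$ be a $2^{-k}r$-net of $\mathcal B$ with at most $(3\cdot2^k)^d$ points. Link each $w\in\mathcal T_k$ to a nearest point $w'\in\mathcal T_{k-1}$, so that $\|w-w'\|\le2^{1-k}r$. Then
$$
3\cdot2^k(X_w-X_{w'})=g^{\mathrm H}Qg-\operatorname{tr}Q+2\operatorname{Re}\beta^{\mathrm H}g
$$
for a Hermitian $Q$ with $\|Q\|\le8\ell_2r\le\frac12$ and a vector $\beta$ with $\|\beta\|\le8\ell_1r$. The logarithm of its exponential moment is
$$
-\operatorname{tr}Q-\log\det(\mathbf I-Q)+\beta^{\mathrm H}(\mathbf I-Q)^{-1}\beta\le N\|Q\|^2+2\|\beta\|^2\le128\Lambda^2r^2=\frac d2,
$$
where we used $-x-\log(1-x)\le x^2$ for $|x|\le\frac12$.

Let $Z_k=\max_{w\in\mathcal T_k}(X_w-X_{w'})$, so that $\max_{\mathcal T_K}X_w\le\sum_{k=1}^KZ_k$. We apply Hölder's inequality with weights $2^{-k}$ and bound the exponential of each maximum by a sum. This gives
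$$
\log\mathrm E\exp\Big(3\max_{\mathcal T_K}X_w\Big)\le\sum_{k\ge1}2^{-k}\Big[d\log(3\cdot2^k)+\frac d2\Big]=d\Big(\log12+\frac12\Big)\le3d .
$$
Continuity in $w$ and Fatou's lemma complete the proof as $K\to\infty$. ∎

For the third lemma, define
$$
F(z,w)=\frac1{32}\|u_z-u_w\|^2+\frac34\log\frac{p_w(y)}{p_z(y)},\qquad \omega(v)=d\Big[10+\log\Big(1+\frac{\Lambda^2\|v\|^2}{d}\Big)\Big].
$$

**Lemma 3.** *Let (6) hold. For every $z\in\mathbb R^d$,*
$$
\int p_z\,\sup_we^{F(z,w)-\omega(w-z)}\,\mathrm dy\le1,\qquad \int\sup_wp_w\,e^{-\omega(w)}\,\mathrm dy\le1.\tag{19}
$$

*Proof.* For $\Lambda=0$, the decoder is constant and the claim is immediate. Otherwise, consider any ball $\mathcal B$ as in Lemma 2. On it, $\|u_z-u_w\|^2\le2\|u_z-u_{w_0}\|^2+2Y$. Hence
$$
p_z\sup_{w\in\mathcal B}e^{F(z,w)}\le\Big(\sqrt{p_zp_{w_0}}\,e^{\|u_z-u_{w_0}\|^2/8}\Big)^{1/2}\big(p_{w_0}e^{3X}\big)^{1/4}\big(p_{w_0}e^{Y}\big)^{1/4}.
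$$
By Hölder's inequality and Lemmas 1 and 2, the integral of the left side is at most $e^d$. Lemma 2 also gives $\int\sup_{w\in\mathcal B}p_w\,\mathrm dy=\int p_{w_0}e^X\,\mathrm dy\le e^d$.

Put $\tau(w)=1+2\|w-z\|/r$. By the Cauchy–Schwarz inequality, $\tau(w)^2\le1025\,(1+\Lambda^2\|w-z\|^2/d)$. Since $\log1025<7$,
$$
\omega(w-z)\ge d\,(3+2\log\tau(w)).
$$
For $j\ge1$, the volumetric bound covers the shell $e^{j-1}\le\tau<e^j$ with at most $e^{jd}$ balls of radius $r$. On this shell, $\omega(w-z)\ge(2j+1)d$. The first integral in (19) is thus at most
$$
\sum_{j\ge1}e^{jd}\,e^d\,e^{-(2j+1)d}=\sum_{j\ge1}e^{-jd}<1 .
$$
The same sum, with shells centered at zero, bounds the second integral. ∎

### C. Proof of Theorem 1

Apply (16) to the two laws of $(z,y)$ with $f=\sup_w[F(z,w)-\omega(w-z)]$. By Lemma 3,
$$
\mathrm E[F(z,\hat z)-\omega(\hat z-z)]\le\kappa_1,
$$
and the positive part of the integrand is integrable. By Jensen's inequality,
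$$
\mathrm E\,\omega(\hat z-z)\le\bar\omega:=d\,[10+\log(1+\Lambda^2\delta^2/d)]<\infty .
$$
It follows that $(\log(p_{\hat z}/p_z))_+$ is integrable, so $D\in(-\infty,\infty]$. If $D=\infty$, (10) is trivial. Otherwise, $U\le32(\bar\omega+\frac34D+\kappa_1)$. By (18), $\mathcal E\le33\varsigma^2\kappa_2+\frac{33}{32}\nu U$. Since $\nu\le\varsigma^2$ and $\kappa_1+\kappa_2=\kappa$, this proves (10).

Now let $p=p_\theta$. Then $g=S_z^{-1/2}(y-m_z)$ is standard complex Gaussian and independent of $z$. For every $w$,
$$
u_z-u_w=S_w^{-1}(m_w-m_z)+\Psi g,\qquad \Psi=S_w^{-1}(S_w-S_z)S_z^{-1/2}.\tag{20}
$$
Put $a=\ell_2\|z-w\|$ and $\Xi=S_w^{-1/2}S_zS_w^{-1/2}$. Since $S_z,S_w\succeq\mathbf I$, the eigenvalues of $\Xi$ lie in $[(1+a)^{-1},1+a]$. Furthermore,
$$
\Psi\Psi^{\mathrm H}=S_w^{-1/2}(\Xi+\Xi^{-1}-2\mathbf I)S_w^{-1/2}.
$$
Thus $\|\Psi\|^2\le a^2/(1+a)\le\min\{a^2,a\}$, which implies
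$$
\|\Psi g\|^2\le a^2N+a\,\big|\|g\|^2-N\big| .
$$
Set $w=\hat z$. As $\operatorname{Var}\|g\|^2=N$, the Cauchy–Schwarz inequality gives
$$
\mathrm E\|\Psi g\|^2\le N\ell_2^2\delta^2+\sqrt N\ell_2\delta\le\big(\sqrt N\ell_2\delta+\tfrac12\big)^2 .
$$
Hence $\sqrt U\le\Lambda\delta+\frac12$ by (20), and (18) yields (11). ∎

### D. Proof of Corollary 1

Applying (16) to $f(w)=\|w\|^2/4$ shows that every law $Q$ on $\mathbb R^d$ satisfies
$$
\mathrm E_Q\|w\|^2\le4\,\mathrm{KL}(Q\,\|\,\mathcal N(0,\mathbf I))+2d.\tag{21}
$$
By data processing, $\mathrm E\|z\|^2\le4\kappa+2d$.

Suppose that finite numbers $T\ge0$ and $D_0$ satisfy
$$
\mathrm E\|\hat z\|^2\le4T+2d,\qquad D\le D_0-T.\tag{22}
$$
Then $\delta^2\le8(d+\kappa+T)$. Using $\log(1+x)\le\log2+x/2$, we find
$$
d\log(1+\Lambda^2\delta^2/d)\le d\log(1+\Lambda^2)+d\log16+(\kappa+T)/2 .
$$
In (10), the term $T/2$ is absorbed by $-\frac34T$. Therefore
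$$
\mathcal E(\hat z)\le33\nu\big[d\log(1+\Lambda^2)+13d+\tfrac12\kappa+\tfrac34D_0\big]+33\varsigma^2\kappa.\tag{23}
$$

*(a)* Take $T=\frac12\mathrm E\|\hat z\|^2$. Comparing the maximizer with $w=0$ gives $\frac12\|\hat z\|^2\le\log\det S_0+\|y-m_0\|^2$, so $T$ is finite. Comparing it with $w=z$ gives $D\le\frac12\mathrm E\|z\|^2-T$. Thus (22) holds with $D_0=2\kappa+d$, and (23) implies (12).

*(b)* The densities $p_w$ are uniformly bounded. Hence $G<\infty$ implies that $R$ and $\mathrm E\log p_{\tilde z}(y)$ are finite and that $J>-\infty$. We may assume $J<\infty$. By (21) and Jensen's inequality,
$$
\mathrm E\|\mu_\phi\|^2\le\mathrm E\|\tilde z\|^2\le4R+2d .
$$
For $\hat z=\mu_\phi$, the definitions give
$$
D=\mathcal I+G+J-R,\qquad \mathcal I=\mathrm E\log\frac{p_z(y)}{p(y)} .
$$
Let $\bar p=\sup_wp_we^{-\omega(w)}$. By (19) and Jensen's inequality, $\mathrm E\log(\bar p(y)/p(y))\le0$. Consequently,
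$$
\mathcal I\le\mathrm E\,\omega(z)\le d\log(1+\Lambda^2)+11d+2\kappa .
$$
Now (23), with $T=R$ and $D_0=\mathcal I+G+J$, proves (13).

For $\hat z=\tilde z$, the same argument applies without $J$. By convexity, averaging several draws cannot increase the excess MSE. ∎

### E. Proof of Theorem 2

Let $Q=P_\theta(z,y)\otimes\Pi(\mathrm dw)$ and
$$
f=\tfrac18\|u_z-u_w\|^2+\tfrac12\log(p_w/p_z).
$$
Lemma 1 gives $\mathrm E_Qe^f\le1$. The divergence of the law of $(z,y,\hat z)$ from $Q$ is $\kappa_1+R_\Pi$. By (16), $D$ exists in $(-\infty,\infty]$ and $U\le8(\frac12D+R_\Pi+\kappa_1)$.

The derivation of (18) uses neither (6) nor the form of the latent prior. Thus $\mathcal E\le9\varsigma^2\kappa_2+\frac98\nu U$, which proves (14). ∎

### F. Proof of Theorem 3

Since $p=p_\theta$,
$$
\mathcal E(\hat z)=\nu\,\mathrm E\|u_{\hat z}-\mathrm E[u_z\mid y]\|^2.\tag{24}
$$

*1) Upper Bound:* A draw from the latent posterior has $\mathcal E\le\nu\,\mathrm E\|u_z\|^2=\nu\,\mathrm E\operatorname{tr}S_z^{-1}\le\nu N$. For $\Lambda\ge1$, (12) provides a rule with $\mathcal E\le c\,\nu d\log(1+\Lambda^2)$. For $\Lambda<1$, take $\hat z=0$. By (20), $\|u_z-u_0\|\le(\ell_1+\ell_2\|g\|)\|z\|$. Independence of $g$ and $z$ then gives $\mathcal E\le\nu\Lambda^2d\le2\nu d\log(1+\Lambda^2)$.

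*2) A Lipschitz Map onto a Spherical Code:* For the lower bound, assume $\Lambda>0$. It suffices to construct $m_w$ and $S_w\succeq\mathbf I$ with Lipschitz constants $\ell_1$ and $\ell_2$. The decoder $\mu_\theta=s\,m$, $C_\theta=s^2S-\varsigma^2\mathbf I$ then belongs to $\mathcal D$. Set
$$
n_0=\Big\lfloor \frac N{18}\Big\rfloor,\qquad d_0=\min\Big\{d,\Big\lfloor \frac{n_0}2\Big\rfloor\Big\},\qquad k=\min\Big\{\Big\lfloor\frac{n_0}{2d_0}\Big\rfloor,\ \max\{1,\lfloor\log_2\Lambda\rfloor\}\Big\},
$$
$$
K=d_0k,\qquad a=\tfrac1{24}\min\{1,\,2^{-k}\Lambda\}.
$$
We have $n_0\ge2$, $2K\le n_0$, and $d_0\ge d/72$. If $\Lambda<2$, then $k=1$ and $a=\Lambda/48$. If $\Lambda\ge2$, then $a=1/24$ and $K\ge\min\{N/144,\ d_0\lfloor\log_2\Lambda\rfloor\}$. In both cases,
$$
a^2K\ge c\min\{N,\,d\log(1+\Lambda^2)\}.\tag{25}
$$

Order $\{\pm1\}^k$ as a cyclic Gray code, so that consecutive words differ in one entry. Split $[0,1]$ into $2^k$ equal intervals, and define $\gamma:[0,1]\to\mathbb C^k$ as follows. On the first half of the $i$th interval, $\gamma$ equals the $i$th word. On the second half, it moves to the next word, with the changing entry following a unit semicircle at constant speed. Every entry of $\gamma$ has modulus one, and $\gamma$ is $\pi2^{k+1}$-Lipschitz.

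With the standard normal distribution function $\Phi$, put
$$
x(w)=K^{-1/2}\big(\gamma(\Phi(w_1)),\dots,\gamma(\Phi(w_{d_0}))\big)\in\mathbb C^K .
$$
Then $\|x(w)\|=1$ for all $w$, and $x$ has Lipschitz constant at most $3\cdot2^k/\sqrt K$.

In both constructions below, $p_w$ depends on $w$ only through $x(w)$, and the following property holds:

(∗) If two values of $x$ are at distance $2/\sqrt K$, the corresponding densities satisfy $\mathrm{KL}(p_+\|p_-)\le1$.

Let $\bar x=\mathrm E[x(z)\mid y]$. We claim that (∗) implies
$$
\mathrm E[1-\|\bar x\|]\ge\frac1{4e}.\tag{26}
$$
Fix an entry of $x$ in block $i$. With probability $\frac12$, the value $\Phi(z_i)$ lies in the first half of its interval. Reveal whether this happens and, if it does, reveal all other entries of $x$. This side information cannot increase the minimum MSE. On that event, the remaining entry is $\pm K^{-1/2}$ with equal probabilities, and the minimum MSE of its sign is
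$$
\int\frac{2p_+p_-}{p_++p_-}\ge\Big(\int\sqrt{p_+p_-}\Big)^2\ge e^{-\mathrm{KL}(p_+\|p_-)}\ge e^{-1},
$$
by the Cauchy–Schwarz and Jensen inequalities. Summing over the $K$ entries gives $1-\mathrm E\|\bar x\|^2=\mathrm E\|x(z)-\bar x\|^2\ge1/(2e)$. Since $1-t\ge(1-t^2)/2$, (26) follows.

Every latent rule satisfies $\|x(\hat z)-\bar x\|\ge1-\|\bar x\|\ge0$. It remains to transfer this gap to the estimates. At least one of the next two cases applies.

*3) The Case $\ell_1\ge\Lambda/2$:* Let $S_w=\mathbf I$ and $m_w=a\sqrt K\,x(w)$, padded with zeros. The Lipschitz constant of $m_w$ is at most $3a2^k\le\ell_1$. The divergence in (∗) is $4a^2\le1$. By (24) and (26), every rule has
$$
\mathcal E(\hat z)=\nu a^2K\,\mathrm E\|x(\hat z)-\bar x\|^2\ge\frac{\nu a^2K}{16e^2}.
$$

*4) The Case $\sqrt N\ell_2\ge\Lambda/2$:* We first construct a linear map $V:\mathbb R^{n_0}\to\mathbb R^{17n_0\times n_0}$ with
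$$
\tfrac13\|x\|\|v\|\le\|V(x)v\|\le\|x\|\|v\|\qquad\text{for all }x,v\in\mathbb R^{n_0}.\tag{27}
$$
Gordon's theorem [16] states the following. Let $\Gamma$ have $j$ rows and independent real standard Gaussian entries, and let $\mathcal S$ be a closed subset of the unit sphere. Then
$$
\mathrm E\min_{t\in\mathcal S}\|\Gamma t\|\ge\chi_j-\mathsf w(\mathcal S),\qquad \mathrm E\max_{t\in\mathcal S}\|\Gamma t\|\le\chi_j+\mathsf w(\mathcal S).
$$
Here, $\chi_j\ge\sqrt{j-1}$ is the mean norm of a standard Gaussian vector in $\mathbb R^j$, and $\mathsf w(\mathcal S)=\mathrm E\max_{t\in\mathcal S}\langle g,t\rangle$ for a real standard Gaussian vector $g$.

Take $j=17n_0$ and $\mathcal S=\{x\otimes v:\|x\|=\|v\|=1\}$. Then $\mathsf w(\mathcal S)$ is the expected spectral norm of an $n_0\times n_0$ Gaussian matrix, which is at most $2\sqrt{n_0}$ [17, Theorem 7.3.1]. Since $\chi_j>4\sqrt{n_0}$,
$$
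\mathrm E\Big[3\min_{\mathcal S}\|\Gamma t\|-\max_{\mathcal S}\|\Gamma t\|\Big]\ge2\chi_j-4\mathsf w(\mathcal S)>0 .
$$
Choose a realization for which the bracket is positive. Then $V(x)v=\Gamma(x\otimes v)/\max_{\mathcal S}\|\Gamma t\|$ satisfies (27). As $V(x)$ is real, (27) also holds for complex $v$.

Identify $\mathbb C^K$ with $\mathbb R^{2K}\subseteq\mathbb R^{n_0}$, and define
$$
W(x)=\begin{pmatrix}0&V(x)^{\mathrm T}\\V(x)&0\end{pmatrix},
$$
padded with zeros to size $N\times N$. This matrix is Hermitian and real-linear in $x$. It satisfies $\|W(x)\|\le\|x\|$ and $\|W(x)y\|\ge\frac13\|x\|\|y'\|$, where $y'$ consists of the first $n_0$ entries of $y$. Set
$$
m_w=0,\qquad S_w^{-1}=(1-\eta)\mathbf I+\eta\,W(x(w)),\qquad \eta=a\sqrt{K/N}\le\tfrac14 .
$$
Then $\mathbf I\preceq S_w\preceq2\mathbf I$ and $\|S_w-S_{w'}\|\le4\eta\|x(w)-x(w')\|$. The Lipschitz constant of $S_w$ is therefore at most $12a2^k/\sqrt N\le\ell_2$. Property (∗) holds because the symmetrized divergence is
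$$
\operatorname{tr}\big[(S_+-S_-)(S_-^{-1}-S_+^{-1})\big]\le N\cdot4\eta^2\cdot\frac4K=16a^2\le1 .
$$

Given $z$, the vector $y'$ is centered Gaussian with covariance at least $\mathbf I$. Hence $\mathrm E\|y'\|^{-2}\le1/(n_0-1)\le72/N$. By (24), the Cauchy–Schwarz inequality, and (26), every rule has
$$
\begin{aligned}
\mathcal E(\hat z)&=\nu\eta^2\,\mathrm E\|W(x(\hat z)-\bar x)\,y\|^2\ge\frac{\nu\eta^2}{9}\,\mathrm E\big[(1-\|\bar x\|)^2\|y'\|^2\big]\\
&\ge\frac{\nu\eta^2}{9}\cdot\frac{(\mathrm E[1-\|\bar x\|])^2}{\mathrm E\|y'\|^{-2}}\ge c\,\nu a^2K .
\end{aligned}
$$
In either case, (25) gives the lower bound in (15). ∎
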